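# Squared-Logarithmic Allocation Rules for Multi-armed Bandits with Unknown Linear Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $k$-armed bandits whose expected rewards are outputs of an unknown linear system of order $m$ with spectral radius at most one. Regret is measured against the best available option at each step. We give one allocation rule that has regret $O(k\sqrt{mn\log n})$ on every such problem and, on problems with positive margins, wrongly selects an option of margin $\Delta$ only $O(m^2\log^2n/\Delta^2)$ times as $n\to\infty$. The best option may change at every step, and no period or frequency separation is assumed. Conversely, every rule with worst-case regret $O(n^\alpha)$, $\alpha<1$, makes this many wrong selections, up to a constant, even on static problems. The Lai–Robbins factor $\log n$ is thus replaced by $(m\log n)^2$. When the means cross and there is no margin, the same rule has regret at most $(\log n)^{2+o(1)}$ for all frequencies and amplitudes and almost all offsets. Finally, option unavailability has a threshold. Recurring runs of $2m$ available steps preserve the $\log^2n$ rate, while runs of about $m/12$ steps can rule out every polylogarithmic rate.

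## I. Introduction

In a Multi-Armed Bandit (MAB) problem an agent repeatedly selects one of $k$ options and sees only the reward of that option. For static rewards, Lai and Robbins [1] showed that a consistent rule must sample an option with gap $\Delta$ on the order of $\log n/\Delta^2$ times in $n$ steps. Upper Confidence Bound rules attain this order [2].

Time variation usually destroys such guarantees. Garivier and Moulines [3] showed that polylogarithmic regret on a static problem forces nearly linear regret on some problem with two abrupt changes. Logarithmic regret does survive if one option is promised to lead by a fixed margin at all times [4], [5].

Madhushani, Maithripala and Leonard [6] proposed Dynamic Multi-Armed Bandit (DMAB) problems, in which a linear system generates the rewards and options may be unavailable. They state a logarithmic regret bound assuming that the optimal option never changes and is unavailable only logarithmically often. A principal reason to model the dynamics, however, is to follow an optimal option that does change. This leads to the question of how much of the logarithmic theory survives under linear dynamics alone.

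A known period reduces the problem to one static bandit per phase. For unknown integer periods, [7] obtains regret of order $\sqrt n$ up to logarithms, as does [8] for piecewise polynomial means. The paper [9] gives gap-dependent rates when there is no significant switch of the optimal option, and [10] estimates periods and eigenvalues from bandit feedback. We know of no earlier polylogarithmic bound against a moving optimal option when the frequencies are unknown real numbers.

In this paper we answer the question for deterministic dynamics observed in noise. Among rules with a worst-case guarantee $O(n^\alpha)$, $1/2<\alpha<1$, the optimal regret on a static problem has order
$$m^2\log^2n\sum_{i\ \mathrm{suboptimal}}\frac1{\Delta_i}.$$
One rule attains this order, keeps the $\log^2n$ rate when the optimal option moves with a margin, and nearly keeps it on generic problems without a margin. We also determine, up to a constant factor, the length of the availability runs needed for polylogarithmic regret.

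The closest precedent for our lower bound is due to Auer and Chiang [11]. They obtain a squared logarithm as the price of protection against adaptive adversaries by charging for exploration at every time scale. A related argument for drifting linear bandits appears in [12]. Our rule borrows the slowly decaying resampling of rejected options from [13] and least squares confidence sets from [14]. Our filters build on a construction of Halász and Kós, described in [15]. Reproducing filters were introduced to this kind of estimation by Juditsky and Nemirovski; see [16]. Frequency clustering and extrapolation along arithmetic progressions appear in [17], and the counting of near ties follows margin arguments such as [18]. The unavailability lower bound uses Grolmusz's set systems [19], as Efremenko's codes do [20], to build a star of alternatives in the sense of [21].

Section II states the problem. Section III gives the rule, its estimator and the lower bounds. Section IV works out a quasi-periodic example. All proofs are in the appendix, and none uses the results of [6].

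## II. Dynamic Multi-Armed Bandit Problem

Consider $k\ge2$ options with expected rewards
$$\mu_i^t=H_i\theta^t,\qquad \theta^t=A\theta^{t-1}\in\mathbb R^m, \tag{1}$$
where $A$ has spectral radius at most one. The agent knows $k$ and $m$, but not $A$, $H_i$, $\theta^0$ or the horizon.

It is convenient to work with the output sequences. Let $z$ be the delay operator, $(zf)(t)=f(t-1)$. A complex sequence $f(1),f(2),\dots$ *has modes* $\lambda_1,\dots,\lambda_m$ if $\prod_j(1-\lambda_jz)f$ vanishes at every $t>m$. Modes always lie in the closed unit disc, and they may repeat.

Let $\mathcal S_m$ be the set of real sequences having $m$ modes. Let $\mathcal S_m(n)$ consist of those that take values in $[0,1]$ for $t\le n$. Note that $\mathcal S_m\subset\mathcal S_{m+1}$, and that a difference of two members of $\mathcal S_m$ lies in $\mathcal S_{2m}$.

**Assumption 1.** Each $\mu_i=(\mu_i^t)_{t\ge1}$ belongs to $\mathcal S_m(n)$, where $n$ is the horizon under consideration. In asymptotic statements about a fixed problem this holds for all $n$.

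By the Cayley–Hamilton theorem the outputs of (1) lie in $\mathcal S_m$. So do the outputs of an $r$-dimensional system with $p$-periodic matrices and bounded transition products, with $m=pr$. Different options may have different modes.

A deterministic sequence $\gamma_i^t\in\{0,1\}$ specifies whether option $i$ is available at step $t$. At least one option is available at each step. The agent sees the available set, selects $\varphi_t$ from it, and receives $X^t\in[0,1]$. Given the history $\mathcal F_{t-1}$ and the agent's randomization at step $t$, this reward has mean $\mu^t_{\varphi_t}$.

With $\mu_*^t=\max\{\mu_i^t:\gamma_i^t=1\}$, the expected cumulative regret is
$$R_n=E\sum_{t=1}^n\big(\mu_*^t-\mu_{\varphi_t}^t\big).$$
Let $T_i(n)$ count the steps $t\le n$ at which $i$ is selected and is not optimal. Then $R_n\le\sum_i\bar\Delta_iE(T_i(n))$, where $\bar\Delta_i$ is the supremum of $\mu_*^t-\mu_i^t$ over the steps considered. The *margin* of option $i$ is
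$$\Delta_i^t=\big|\mu_i^t-\max\{\mu_j^t: j\ne i,\ \gamma_j^t=1\}\big|.$$
It is the gap of a suboptimal option and the lead of an optimal one. We set it to $1$ if $i$ is unavailable or is the only available option.

One result uses the following dwell time condition.

**Assumption 2.** There are constants $D$ and $\gamma$ such that, for each $i$ and each $n\ge2$, all but $\gamma\log n$ of the steps $s\le n$ have this property: the $D$ steps preceding $s$ contain $2m$ consecutive steps at which $i$ is available.

This holds if every option is unavailable at most logarithmically often. It also allows an option to be unavailable most of the time.

**Definition 1.** Fix the availability sequence and let $0<\alpha<1$. A rule is *$\alpha$-reliable* if there is $C_0$ such that $R_n\le C_0n^\alpha$ for every $n$ and every problem with Bernoulli rewards satisfying Assumption 1.

This is the consistency requirement of [1], with a fixed exponent and made uniform over the class. Below, $C$ and $c$ denote positive absolute constants that may change from line to line.

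## III. Asymptotic Allocation Rules under Unknown Dynamics

Time is divided into epochs $(n_{e-1},n_e]$, where $n_{-1}=0$ and $n_e=2^{2^e}$. Within an epoch write $\bar n=n_e$ and $\ell=\log(km\bar n)$.

The rule uses two objects that are constructed in Section III-A. The first is a finite set $\mathcal N$ of candidate mean sequences for each epoch. The second is an $\mathcal F_{t-1}$-measurable interval $[\underline\mu_i^t,\overline\mu_i^t]\subset[0,1]$ for the current mean of each option. Its width is denoted by $w_i^t$.

**Definition 2 (monitoring rule).** Each option has a budget $N_i$ and a clock $\tau_i$, reset to $1$ and $n_{e-1}$ at the start of each epoch. Option $i$ is *mature* at step $t$ if $t-\tau_i-1\ge kN_i$. Ties are broken by index. At step $t$:

1. Let $\mathcal A_t$ be the set of available $i$ such that $\overline\mu_i^t\ge\underline\mu_j^t$ for every available $j$.
2. Designate at most one option, designating $i$ with probability
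$$p_i^t=\min\{1/k,\ N_i/(t-\tau_i)\}.$$
If an available option is designated, select it. Such a step is a *probe*.
3. Otherwise select from $\mathcal A_t$ by the Exp4 step described below.
4. Call the step *contested* if $|\mathcal A_t|\ge2$, and in that case let $j=j_t$ be the member of $\mathcal A_t$ with the widest interval. If $j$ is mature, $w_j^t>t^{-1/4}$ and $N_j\le t^{1/3}$, double $N_j$ and set $\tau_j=t$.

Exp4 [22] is restarted in each epoch with expert set $\mathcal N^k$. Expert $(f_1,\dots,f_k)$ recommends the maximizer of $f_i(t)$ over $i\in\mathcal A_t$. The agent follows an expert drawn with probability proportional to $\exp(-\eta_t\cdot\text{its total charge})$, where $\eta_t=\sqrt{\log|\mathcal N|/t}$. Every expert that recommended the selected option is then charged $1-X^t$ divided by the probability that the draw yields that option.

**Theorem 1.** Under Assumption 1 the monitoring rule has the following properties for $n\ge2$.

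(a) For every availability sequence, $R_n\le Ck\sqrt{mn\log n}$.

(b) Suppose all options are always available, and $\Delta_i^t\ge\Delta_i>0$ for all $i$ and $t_0\le t\le n$. Then
$$E(T_i(n))\le C\,\frac{m^2\log^2n}{\Delta_i^2}+C'\log n,$$
where $C'$ depends only on $k$, $m$, $t_0$ and $\min_j\Delta_j$.

(c) If permanent availability is replaced by Assumption 2, then (b) holds with $Cm^2$ replaced by a constant depending only on $m,D,\gamma$. The constant $C'$ then also depends on $D$ and $\gamma$.

**Remark 1.** Part (a) alone follows from Exp4 and a covering argument. Its role is to show that the rule achieving (b) and (c) is $\alpha$-reliable for every $\alpha>1/2$. The bounds in (b) and (c) do not depend on the modes, on their separation, or on the number of changes of the optimal option.

Oscillating means with irrational frequencies come arbitrarily close when they cross, so they have no margin. The next theorem covers this case, with no arithmetic condition on the frequencies.

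**Theorem 2.** Let all options be always available, and fix any bounded $f_1,\dots,f_k\in\mathcal S_{m-1}$. For Lebesgue almost every $(c_1,\dots,c_k)$ such that the means $\mu_i^t=c_i+f_i(t)$ stay in $[0,1]$, the monitoring rule has
$$R_n=o\big((\log n\,\log\log n)^2\big).$$

### A. Efficient Estimators

Since the optimal option moves, the estimator must predict the present mean of an option from sparse past samples.

**Lemma 1.** For each epoch there is $\mathcal N\subset[0,1]^{\bar n}$ with $\log|\mathcal N|\le Cm\ell$ such that, for every $t\le\bar n$, each $f\in\mathcal S_m(t)$ is within $1/\bar n$ of a member of $\mathcal N$ on $\{1,\dots,t\}$.

Extrapolating a sequence with known modes costs a factor $m^2$ in variance [15], [16]. A union bound over $\mathcal N$ would therefore give $m^3$ in Theorem 1(b). The next lemma avoids this loss. It splits the extrapolating filter into pieces drawn from a family whose size does not depend on $m$, plus a small remainder.

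**Lemma 2.** Let $M=2m$. There is $W_0=W_0(m)$ such that for every $W\ge W_0$ there are sets $\mathcal H_1,\mathcal H_2\subset\mathbb R^W$, with $|\mathcal H_1|\le W^3$ and $|\mathcal H_2|\le W^{7M}$, having the following property.

Let $g\in\mathcal S_M$, $t>W$ and $|g|\le1$ on $[t-W,t]$. Then there are positive integers $m_1,\dots,m_r$ with sum $M$, vectors $h^1,\dots,h^r\in\mathcal H_1$ and a vector $h^0\in\mathcal H_2$ such that
$$\Big|g(t)-\sum_{\nu=0}^r\sum_{s=1}^Wh^\nu_s\,g(t-s)\Big|\le\frac1W, \tag{2}$$
$$\|h^0\|_\infty\le\frac1W,\qquad \|h^\nu\|_2\le\frac{4m_\nu}{\sqrt W},\qquad \|h^\nu\|_\infty\le\frac{16m_\nu^2}W\quad(\nu\ge1). \tag{3}$$

We now define the intervals. Put $\beta=\log|\mathcal N|+3\ell+3$ and
$$\mathcal L_i^t(f)=\sum_{s<t:\ \varphi_s=i}(X^s-f(s))^2 .$$
Let $Y_i^s=X^s/p_i^s$ if $i$ is probed at step $s$, and $Y_i^s=0$ otherwise. Let $\mathcal C_i^t$ be the set of $f\in\mathcal S_m(t)$ that pass two tests. The first is
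$$\mathcal L_i^t(f)\le\inf_{f'\in\mathcal S_m(t)}\mathcal L_i^t(f')+\beta. \tag{4}$$
The second applies only if $i$ is mature and $W=t-\tau_i-1\ge W_0$. It requires, for $a=1,2$ and all $h\in\mathcal H_a$,
$$\Big|\sum_{s=1}^Wh_s\big(Y_i^{t-s}-\gamma_i^{t-s}f(t-s)\big)\Big|\le\|h\|_2\sqrt{\frac{2x_aW}{N_i}}+\|h\|_\infty\frac{x_aW}{N_i}, \tag{5}$$
where $x_a=\log|\mathcal H_a|+6\ell$. The endpoints $\underline\mu_i^t,\overline\mu_i^t$ are the infimum and supremum of $f(t)$ over $\mathcal C_i^t$. If this set is empty, the interval is $[0,1]$.

Write $\pi_i^s=\mathcal P(\varphi_s=i\mid\mathcal F_{s-1})$.

**Lemma 3.** For each epoch there is an event $\mathcal G$, of probability at least $1-2\bar n^{-3}$, on which the following hold for all $i$ and all steps $t\le n$ of the epoch.

(i) $\mu_i\in\mathcal C_i^t$.

(ii) Every $f\in\mathcal C_i^t$ satisfies $\sum_{s<t}\pi_i^s(f(s)-\mu_i^s)^2\le6\beta\le Cm\ell$.

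(iii) If $i$ is always available, $i$ is mature and $N_i\ge W_0$, then $w_i^t\le Cm\sqrt{\ell/N_i}$.

(iv) Under Assumption 2, if $i$ is mature then $w_i^t\le C_1\sqrt{\ell/N_i}$, where $C_1=C_1(m,D,\gamma)$.

### B. Lower Bounds

**Theorem 3.** Consider a Bernoulli problem satisfying Assumption 1, with all options always available and all means in $[0.4,0.6]$. Suppose that $\inf_t(\mu_*^t-\mu_i^t)>0$. Suppose also that $\mu_i+p\in\mathcal S_m$ for every real polynomial $p$ of degree at most $d$, where $d\ge1$. Then every $\alpha$-reliable rule satisfies
$$\liminf_{n\to\infty}\frac{E(T_i(n))}{\log^2n}\ge\frac{(1-\alpha)\,d(d+1)}{7\bar\Delta_i^2}.$$

On a static problem with $m\ge2$ we may take $d=m-1$, and $\bar\Delta_i=\Delta_i$ for each suboptimal $i$. The leading term of Theorem 1(b) is therefore optimal in $n$, $m$ and $\Delta_i$ simultaneously. The theorem also applies for an open set of offsets in Theorem 2, for instance when one option is static and dominated. Hence the exponent $2$ of $\log n$ there cannot be lowered.

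**Remark 2.** Polynomial trends are not essential. On a static problem with $m\ge3$ and $\Delta_i$ below a threshold depending on $m$, the limit inferior is at least $c(1-\alpha)m^2/\Delta_i^2$ even if reliability is required only for systems (1) with orthogonal $A$ whose means stay in $[0,1]$ forever. This is proved along with the theorem.

**Theorem 4.** Let $k=2$, $m\ge13$ and $q=\lfloor(m-1)/12\rfloor$. There is an availability sequence, in which option 1 is always available and option 2 is available at every step not divisible by $q$, with the following property. On the static Bernoulli problem $\mu_1=0.6$, $\mu_2=0.5$, every $\alpha$-reliable rule has
$$R_n\ge\exp\Big(c\,\frac{(\log\log n)^2}{\log\log\log n}\Big)$$
for all large $n$. This holds even if the rule knows the availability sequence in advance.

The right side exceeds every power of $\log n$. By Theorem 1(c), outages confined to the multiples of $2m+1$ permit regret $O(\log^2n)$. The critical length of the availability runs is thus of order $m$.

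## IV. Example: Quasi-Periodically Varying Option Characteristics

In the example of [6], an agent chooses a location in a park whose attendance follows a three-step daily cycle, and the same location is always best. Theorem 1(b), with $m=3$, covers the version without process noise in which different locations are best in the morning, afternoon and evening.

Now suppose the cycle is not commensurate with the agent's clock. Take $k=m=3$, Bernoulli rewards and
$$\mu_1^t=0.5,\qquad\mu_2^t=0.5+0.1\cos(2\pi\omega t),\qquad\mu_3^t=0.4,$$
where $\omega=(\sqrt5-1)/2$ is unknown to the agent. Both the number of changes of the optimal option and the total variation of the means grow linearly. Regret bounds based on either quantity are therefore uninformative.

In the notation of the proof of Theorem 2 there is one coset, with $\delta_1=\delta_2=0.1$ and $\delta_3=-0.1$. So inequality (13) applies. Since $\omega$ is badly approximable, the points $\omega t \bmod 1$ with $t\le2T$ are $c/T$-separated. Only $O(\varepsilon T+1)$ steps in $(T,2T]$ can therefore have a margin below $\varepsilon$.

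Each dyadic block thus contributes $O(\log T)$ to the sum in (13), which gives $R_n=O(\log^2n)$. Theorem 3, with $i=3$ and $d=2$, shows that no reliable rule has regret of smaller order on this problem.

## V. Conclusion

Unknown linear dynamics are restrictive enough to permit polylogarithmic regret against an optimal option that changes forever. For reliable rules the asymptotic cost of a static suboptimal option has order $(m\log n)^2/\Delta$. Polylogarithmic regret survives unavailability when runs of order $m$ recur, and can fail when the runs are shorter by a constant factor.

These are statistical results. The rule needs a bound on the order and uses $(kmn)^{O(km)}$ experts, so it is not computationally practical as stated. The process noise and aperiodic switching allowed in [6] are not treated.

## Appendix

### A. Two facts about sequences with given modes

*Rounding.* Let $f$ have modes $\lambda_1,\dots,\lambda_M$ and satisfy $|f|\le1$ on $[1,n]$. Let $|\lambda_j'|\le1$, $|\lambda_j-\lambda_j'|\le\eta$ and $Mn\eta\le1$. Then some $f'$ with modes $\lambda'_1,\dots,\lambda'_M$ satisfies
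$$|f-f'|\le2Mn\eta\quad\text{on }[1,n]. \tag{6}$$
Indeed, $\sum_tf(t)z^{t-1}$ is a polynomial of degree less than $M$ divided by $\prod_j(1-\lambda_jz)$. Define $f'$ by multiplying this series by
$$\prod_j\frac{1-\lambda_jz}{1-\lambda_j'z}=\prod_j\Big(1+\frac{(\lambda_j'-\lambda_j)z}{1-\lambda_j'z}\Big).$$
The coefficients of $z,\dots,z^n$ in this product have total modulus at most $(1+n\eta)^M-1\le2Mn\eta$.

*Extrapolation.* For $g\in\mathcal S_M$ and integers $a,J\ge1$ with $t>(J+M-1)a$,
$$|g(t)|\le2^{MJ}\max_{J\le j<J+M}|g(t-ja)|. \tag{7}$$
Indeed, $\prod_j(1-\lambda_j^az^a)$ is $\prod_j(1-\lambda_jz)$ times a polynomial of degree at most $M(a-1)$. It therefore annihilates $g$ at times exceeding $Ma$. Its coefficients have total modulus at most $2^M$. This gives the case $J=1$, and iteration gives the rest.

### B. Proof of Lemma 1

Take an $\eta$-net of the disc with $\eta=1/(4m\bar n^2)$ and at most $9/\eta^2$ points. By (6), each $f\in\mathcal S_m(t)$ is within $1/(2\bar n)$ on $[1,t]$ of the real part of a sequence whose modes lie in the net.

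For fixed $t$ and fixed modes, these real parts form a space of dimension at most $2m$. Its sup-norm ball of radius $2$ has a $1/(2\bar n)$-net with at most $(1+8\bar n)^{2m}$ points. Clip these points to $[0,1]$, extend them by zero, and take the union over $t$ and the modes. ∎

### C. Proof of Lemma 2

*Step 1: annihilating one mode.* For $L\ge1$ we construct a polynomial $K_L=1-u_L$, with $u_L(w)=\sum_{s=1}^La_sw^s$, such that
$$\frac3L\ge a_1\ge\dots\ge a_L\ge0,\qquad\sum_sa_s=1,\qquad|K_L(w)|\le1+\frac3L\ \text{ for }|w|\le1. \tag{8}$$

Let $b_s=\binom{L-s+2}2/\binom{L+3}3$ for $0\le s\le L$, and $b_s=0$ for $s>L$. Put $B(w)=\sum_sb_sw^s$. Then $B(1)=1$ and $b_0=3/(L+3)$. On the unit circle,
$$1-|1-B(e^{\mathrm iy})|^2=b_0+v_0+2\sum_{s\ge1}v_s\cos sy,\qquad v_s=b_s-\sum_{j\ge0}b_jb_{j+s}.$$
The second differences $d_s=b_s-2b_{s+1}+b_{s+2}$ equal a positive constant for $s\le L$ and vanish afterwards. The second differences of $v$ are $d_s-\sum_jb_jd_{j+s}$, so they are nonnegative.

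Being convex and finitely supported, $v$ is a nonnegative combination of the sequences $s\mapsto(j-s)_+$. Their cosine sums are multiples of Fejér kernels and are nonnegative. Hence $|1-B|\le1$ on the circle, and so on the disc. The polynomial $K_L=(1-B)/(1-b_0)$ satisfies (8).

*Step 2: annihilating all modes.* Fix a fine grid, namely a $W^{-3}$-net of the disc with at most $W^7$ points. Fix also a coarse grid, namely a maximal $(W\log W)^{-1}$-separated subset of the disc.

Let $\lambda_1,\dots,\lambda_M$ lie in the fine grid. Join two indices if their modes are within $(\log W)/W$. Call the connected components clusters, and let their sizes be $m_1,\dots,m_r$. With $L_0=\lfloor W/(2M)\rfloor$ and $L_\nu=\lfloor W/(2m_\nu)\rfloor$, set
$$P_\nu=\prod_{j\in\text{cluster }\nu}K_{L_0}(\lambda_jz),\qquad Q_\nu=\prod_{j\in\text{cluster }\nu}K_{L_\nu}(\lambda_jz),$$
$$Q=\prod_\nu P_\nu+\sum_\nu(Q_\nu-P_\nu)\prod_{\nu'\ne\nu}P_{\nu'}.$$
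Then $Q(0)=1$. Each product occurring in $Q$ has one factor $K_L(\lambda_jz)$ for every $j$, and the lengths $L$ sum to at most $W$. Since $K_L(1)=0$, the polynomial $Q$ is $\prod_j(1-\lambda_jz)$ times a polynomial of degree at most $W-M$. Its coefficients have total modulus $O_M(1)$.

*Step 3: different clusters interact weakly.* Expand $Q$ by writing each factor as $1-u_L(\lambda_jz)$. Setting all the $u$'s outside cluster $\nu$ to zero turns $Q$ into $Q_\nu$. Thus $(1-Q)-\sum_\nu(1-Q_\nu)$ is a signed sum of $O_M(1)$ products of $u$'s. Each contains a pair $u_L(\lambda z)u_{L'}(\lambda'z)$ with $|\lambda-\lambda'|>(\log W)/W$.

The coefficient of $z^s$ in such a pair is $\sum_ja_ja'_{s-j}\lambda^j\lambda'^{\,s-j}$. The sum of $\lambda^j\lambda'^{\,s-j}$ over any interval of indices in $[0,s]$ has modulus at most $2/|\lambda-\lambda'|$. By (8), the sequence $a_ja'_{s-j}$, extended by zero, has total variation at most $36/(LL')$. Summation by parts bounds the coefficient by
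$$\frac{72}{LL'|\lambda-\lambda'|}=O_M\Big(\frac1{W\log W}\Big).$$
The coefficients of each remaining $u$ have total modulus at most one, so the same bound holds for the whole product.

*Step 4: the two families.* Obtain $\tilde Q_\nu$ from $Q_\nu$ by rounding its modes to the coarse grid. Rounding changes each coefficient of a factor by at most $3/(W\log W)$. It therefore changes each coefficient of $Q_\nu$ by $O_M(1/(W\log W))$.

Let $h^\nu$ consist of the real parts of the coefficients of $z,\dots,z^W$ in $1-\tilde Q_\nu$. Define $h^0$ in the same way from $(1-Q)-\sum_\nu(1-\tilde Q_\nu)$. By Step 3, $\|h^0\|_\infty\le1/W$ for large $W$.

Let $\mathcal H_1$ and $\mathcal H_2$ collect the vectors $h^\nu$ ($\nu\ge1$) and $h^0$, respectively, over all tuples of fine modes. Then $|\mathcal H_2|\le W^{7M}$. In a cluster, the first rounded mode has $O(W^2\log^2W)$ possible values and each further one has $O_M(\log^4W)$. Hence $|\mathcal H_1|\le W^3$ for large $W$.

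On the circle,
$$|\tilde Q_\nu|\le\rho:=(1+3/L_\nu)^{m_\nu}=1+(6+o(1))m_\nu^2/W.$$
Parseval's identity gives $\|h^\nu\|_2^2\le\rho^2-1$. The function $\rho-\operatorname{Re}\tilde Q_\nu$ is nonnegative with mean $\rho-1$, so its Fourier coefficients have modulus at most $\rho-1$. Hence $\|h^\nu\|_\infty\le2(\rho-1)$. This proves (3) for large $W$.

Finally, given $g$, apply (6) on the window $[t-W,t]$. It gives $g'$ with modes in the fine grid and $|g-g'|=O_M(W^{-2})$ on the window. For the corresponding $Q$ we have $(Qg')(t)=0$, so $|(Qg)(t)|\le1/W$ for large $W$. Taking real parts gives (2). ∎

### D. Proof of Lemma 3

Fix $i$ and $f\in\mathcal N$, and put $d_s=f(s)-\mu_i^s$. When $i$ is selected at step $s$, the difference $\mathcal L_i(f)-\mathcal L_i(\mu_i)$ increases by $d_s^2-2d_s(X^s-\mu_i^s)$. By Hoeffding's lemma, the exponential of minus this increment has conditional mean at most $e^{-d_s^2/2}\le1-d_s^2/3$. Therefore
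$$\exp\Big(\mathcal L_i^t(\mu_i)-\mathcal L_i^t(f)+\tfrac13\sum_{s<t}\pi_i^sd_s^2\Big)$$
is a supermartingale.

Apply the maximal inequality and a union bound over $i$ and $\mathcal N$. Then pass from $\mathcal N$ to $\mathcal S_m(t)$ by Lemma 1, which changes the exponent by at most $3$. With probability at least $1-ke^{-3\ell}\ge1-\bar n^{-3}$, for all $i$, all $t\le\min(n,\bar n)$ and all $f\in\mathcal S_m(t)$,
$$\mathcal L_i^t(f)-\mathcal L_i^t(\mu_i)\ge\tfrac13\sum_{s<t}\pi_i^s(f(s)-\mu_i^s)^2-\beta.$$
On this event $\mu_i$ passes (4), and (ii) holds.

Next we use Freedman's inequality [23]. A martingale starting at zero, with increments bounded by $b$ and total conditional variance at most $v$, exceeds $\sqrt{2vx}+bx$ in modulus with probability at most $2e^{-x}$.

Fix $i$, integers $t,W,N\le\bar n$ with $W_0\le W<t\le n$, and $h\in\mathcal H_a$. Consider the increments
$$h_{t-s}\,(Y_i^s-\gamma_i^s\mu_i^s)\,\mathbb I\{p_i^s\ge N/W\},\qquad t-W\le s<t.$$
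We may take $b=\|h\|_\infty W/N$, $v=\|h\|_2^2W/N$ and $x=x_a$. The total failure probability over all these choices is at most $4k\bar n^3e^{-6\ell}\le\bar n^{-3}$. For a mature option, with its actual $W$ and $N_i$, all the indicators equal one. So $\mu_i$ passes (5). Let $\mathcal G$ be the intersection of the two events. This proves (i).

For the remaining parts let $f\in\mathcal C_i^t$ and $g=f-\mu_i\in\mathcal S_M$, where $M=2m$. Write $N=N_i$ and $W=t-\tau_i-1$. It suffices to bound $|g(t)|$.

(iii) Both $f$ and $\mu_i$ pass (5). Hence $|\sum_sh_sg(t-s)|$ is at most twice the right side of (5). Insert this into (2), using (3), $x_1\le9\ell$, $x_2\le20m\ell$ and $W\ge N$:
$$|g(t)|\le\frac1N+C\sum_{\nu\ge1}\Big(m_\nu\sqrt{\frac\ell N}+\frac{m_\nu^2\ell}N\Big)+C\Big(\sqrt{\frac{m\ell}N}+\frac{m\ell}N\Big).$$
Since $\sum_\nu m_\nu=2m$, this is at most $Cm\sqrt{\ell/N}$ when $N\ge m^2\ell$. Otherwise the claim follows from $w_i^t\le1$.

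(iv) We may assume $W\ge N\ge C_1^2\ell$, since otherwise the claim is trivial. Call a step regular if it has the property in Assumption 2. For a regular step $s<t$, inequality (7) with $a=1$ gives
$$g(s)^2\le4^{MD}\sum_{s-D\le s'<s}\gamma_i^{s'}g(s')^2.$$
For large $C_1$ we have $W\ge2D$. Moreover, at least $\lfloor W/(2M)\rfloor-M\gamma\ell\ge W/(4M)$ integers $a\le W/(2M)$ make all of $t-a,\dots,t-Ma$ regular. Apply (7) with $J=1$ for each such $a$, and sum:
$$\frac W{4M}\,g(t)^2\le4^{M+MD}MD\sum_{s=t-W}^{t-1}\gamma_i^sg(s)^2.$$
On this window $\pi_i^s\ge\gamma_i^sN/W$. By (ii), the last sum is at most $6\beta W/N$, which proves (iv). ∎

### E. Proof of Theorem 1

Consider one epoch up to step $t$, and let $N_i^+$ be the largest budget that option $i$ has had. Then $N_i^+\le2t^{1/3}$, and the successive budgets sum to at most $2N_i^+$. Under a budget $N$, the probabilities $p_i^s$ sum to at most $N(1+\log\bar n)$, and the option is immature for at most $kN$ steps. Hence
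$$\sum_sp_i^s\le4\ell N_i^+, \tag{9}$$
$$\#\{s:\ i\text{ is immature or }N_i\text{ is doubled at step }s\}\le4kN_i^+. \tag{10}$$

On $\mathcal G$, the set $\mathcal A_t$ contains every optimal option. The intervals of its members intersect pairwise, so their means differ by at most twice the largest width. At a contested step, therefore,
$$\Delta_i^t\le2w_{j_t}^t\qquad\text{for all }i\in\mathcal A_t. \tag{11}$$

(a) We may assume $n>k^2m$, since otherwise $R_n\le n$ suffices. Then $\ell\le3\log n$ in every epoch that meets $[1,n]$. By (9), the expected number of probes is at most $Ckn^{1/3}\log^2n\le Ck\sqrt n$.

Fix an epoch and let $T=\min(n,\bar n)$. Let $P_t$ be the distribution over experts and $y_t\ge0$ the vector of charges, with $y_t=0$ at probes. For every expert $\mathbf f$, exponential weights with nonincreasing rates satisfy the pathwise inequality [24, proofs of Theorems 3.1 and 4.2]
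$$\sum_t\big(\langle P_t,y_t\rangle-y_t(\mathbf f)\big)\le\frac{\log|\mathcal N^k|}{\eta_T}+\sum_t\frac{\eta_t}2\langle P_t,y_t^2\rangle.$$
Condition on the past and on step $t$ not being a probe. The charges are then unbiased for the experts' expected losses, and $\langle P_t,y_t^2\rangle$ has mean at most $k$. The expected loss relative to $\mathbf f$ on these steps is thus at most $2k\sqrt{T\log|\mathcal N|}$.

Choose $\mathbf f$ within $1/\bar n$ of the true means on $[1,T]$. On $\mathcal G$ it loses at most $2/\bar n$ per step relative to $\mu_*^t$. The complement of $\mathcal G$ costs at most $2\bar n^{-2}$ in expectation. Since the values of $\sqrt T$ over the epochs sum to at most $C\sqrt n$, part (a) follows.

(b), (c) Let $\kappa$ be the constant $Cm$ of Lemma 3(iii) in case (b), and $C_1$ in case (c). Discard a number of initial epochs that depends only on the stated parameters. In the remaining epochs we may assume $t\ge t_0$, $\ell\le2\log\bar n$ and, for all $i$,
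$$t^{-1/4}<\Delta_i/2,\qquad W_0\le4\kappa^2\ell/\Delta_i^2\le t^{1/3}/2.$$

Work on $\mathcal G$. If $N_i$ is doubled, then $i$ is mature and $w_i^t\ge\Delta_i/2$ by (11). Lemma 3 then forces $N_i\le4\kappa^2\ell/\Delta_i^2$. Thus $N_i^+\le8\kappa^2\ell/\Delta_i^2$, and the cap $t^{1/3}$ never prevents a doubling.

At each contested step, (11) gives $w_{j_t}^t>t^{-1/4}$. So $j_t$ is immature or has its budget doubled. By (10), there are at most $32k\kappa^2\ell\sum_j\Delta_j^{-2}$ contested steps. At any other step that is not a probe, the selected option is optimal.

Together with (9), this shows that the epoch contributes at most
$$\frac{32\kappa^2\ell^2}{\Delta_i^2}+32k\kappa^2\ell\sum_j\Delta_j^{-2}+4\bar n^{-2}$$
to $E(T_i(n))$. The values of $\log\bar n$ double from one epoch to the next, and the last is at most $2\log n$. Summing proves (b) and (c). ∎

### F. Proof of Theorem 2

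Constants in this proof may depend on the problem.

For $t>m$, each $\mu_i^t$ is a sum of terms $p_\lambda(t)\lambda^t$ with polynomial $p_\lambda$. Boundedness forces $p_\lambda$ to be constant when $|\lambda|=1$, as one sees by dividing by the highest such power of $t$ and taking mean squares. Hence
$$\mu_i^t=F_i(t\omega)+o(1).$$
Here $\omega$ is a point of a torus, and $F_i$ is a real continuous function on the closure $G$ of $\{t\omega:t\ge1\}$. The group $G$ is a finite union of cosets of a torus $G_0$, possibly a point, and $(t\omega)$ is equidistributed in $G$.

For each coset $\Gamma$ put
$$\delta_i(\Gamma)=\max_{x\in\Gamma}\Big(F_i(x)-\max_{j\ne i}F_j(x)\Big).$$
This is $c_i$ plus a function of the other offsets. For almost every choice of offsets, all the $\delta_i(\Gamma)$ are therefore nonzero. Assume this from now on.

Consider a late epoch $e$, and work on the events $\mathcal G$ of this epoch and the preceding one. Their failure costs $O(n_e\,n_{e-1}^{-3})=O(1/n_{e-1})$ in expectation, which is summable.

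*Step 1: an option is sampled where it leads.* Suppose $\delta=\delta_i(\Gamma)>0$. The set
$$V=\{x\in\Gamma:F_i(x)-\max_{j\ne i}F_j(x)>\delta/2\}$$
is nonempty and open in $G$. Let $t$ be in the epoch, and consider the steps $s\in[t/2,t)$ with $s\omega\in V$. At these steps $i$ is optimal and every margin exceeds $\delta/3$.

If such a step is contested, (11) gives $w_{j_s}^s>\delta/6$. If $j_s$ is also mature, Lemma 3(iii) gives $N_{j_s}=O(\log s)$, so its budget is doubled. By (10), only $O(t^{1/3})$ of these steps are contested. By (9), only $O(t^{1/3}\log t)$ of them have $\sum_jp_j^s>1/2$.

Call the remaining steps good. They satisfy $\pi_i^s\ge1/2$. For $f\in\mathcal C_i^t$ and $g=f-\mu_i$, Lemma 3(ii) now gives
$$\sum_{s\text{ good}}g(s)^2=O(\log t). \tag{12}$$

*Step 2: these samples determine the mean on the whole coset.* Let $M=2m$, $x\in\Gamma$ and $v\in V$. Since $G_0$ is a torus, for large $J$ the equation $Jb=x-v$ has a solution $b\in G_0$ arbitrarily close to zero. We can thus fix $J$ and $b$ such that $x-jb\in V$ for $J\le j<J+M$. These inclusions persist when $x$ and $b$ vary in small neighborhoods.

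By compactness, finitely many of the neighborhoods of points $x$ cover $\Gamma$. By equidistribution, $a\omega$ lies in each corresponding neighborhood of $b$ for a set of integers $a$ of positive density. So for every large $t$ with $t\omega\in\Gamma$ there are a bounded $J$ and $\Omega(t)$ integers $a\le t/(2(J+M))$ such that
$$(t-ja)\omega\in V\qquad\text{for }J\le j<J+M.$$
By Step 1, all these steps $t-ja$ are good for all but $o(t)$ of these integers $a$.

Square (7), sum over the remaining $a$, and use (12). Each good step occurs at most $M$ times, so $g(t)^2=O(\log t/t)$. Thus, for some integer $C_2$,
$$2w_i^t\le\varepsilon_t:=C_2\sqrt{\log t/t}\qquad\text{whenever }t\omega\in\Gamma\text{ and }\delta_i(\Gamma)>0.$$

*Step 3: the regret.* Let $t$ be contested, with $t\omega\in\Gamma$ and $j=j_t$. There are two cases.

- If $\delta_j(\Gamma)>0$, then $w_j^t\le\varepsilon_t/2<t^{-1/4}$, so no budget is doubled. By (11), every member of $\mathcal A_t$ has margin at most $\varepsilon_t$.
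- If $\delta_j(\Gamma)<0$, then $\Delta_j^t\ge|\delta_j(\Gamma)|/2$, so $w_j^t\ge|\delta_j(\Gamma)|/4$.

As in the proof of Theorem 1(b), all budgets therefore stay $O(\ell)$, and the second case occurs $O(\ell)$ times in the epoch. Probes cost $O(\ell^2)$ by (9). Summing over epochs,
$$R_n\le O(\log^2n)+\sum_{t\le n}\varepsilon_t\,\mathbb I\{\min_i\Delta_i^t\le\varepsilon_t\}. \tag{13}$$

*Step 4: near ties are rare.* Fix any integer $C_2$. Given the other offsets, the condition $\Delta_i^t\le\varepsilon_t$ confines $c_i$ to an interval of length $2\varepsilon_t$. Over any bounded box of offsets, the integral of
$$\sum_{t\ge3}\frac{\varepsilon_t\,\mathbb I\{\min_i\Delta_i^t\le\varepsilon_t\}}{(\log t\,\log\log t)^2}$$
is therefore at most a constant times $\sum_{t\ge3}1/(t\log t\,(\log\log t)^2)$, which is finite. The series thus converges for almost every choice of offsets, simultaneously for all integers $C_2$. Kronecker's lemma and (13) finish the proof. ∎

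### G. Proof of Theorem 3 and Remark 2

We first record a form of the change of measure in [1]. Take two Bernoulli problems satisfying Assumption 1 at horizon $n$, with laws $\mathcal P$ and $\mathcal P'$. Suppose they differ only in option $i$, where $\mu_i'=\mu_i+g$, and that $\mu_i$ and $\mu_i'$ lie in $[0.18,0.82]$ up to time $n$.

Suppose that on a set $I\subset[1,n]$ option $i$ is available, is suboptimal by at least $\delta$ in the first problem, and leads by at least $\delta$ in the second. If $\delta>0$ is fixed and $|I|=n^{1-o(1)}$, then every $\alpha$-reliable rule satisfies
$$\sum_{t\le n}\mathcal P(\varphi_t=i)\,g(t)^2\ge\Big(\tfrac27(1-\alpha)-o(1)\Big)\log n. \tag{14}$$

To see this, let $\mathcal E$ be the event that $i$ is selected on at least half of $I$. Reliability bounds both $\mathcal P(\mathcal E)$ and $\mathcal P'(\mathcal E^c)$ by $\epsilon=2C_0n^\alpha/(\delta|I|)$. By data processing,
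$$\mathrm{KL}(\mathcal P\|\mathcal P')\ge(1-\epsilon)\log(1/\epsilon)-\log2.$$
For $p,p'\in[0.18,0.82]$ the Bernoulli divergence satisfies
$$\int_p^{p'}\frac{x-p}{x(1-x)}\,dx\le\tfrac72(p-p')^2.$$
The chain rule now gives (14).

Let $P_d$ be the Legendre polynomial of degree $d$, and put
$$U(x)=x\,P_d'(2x-1)/P_d'(1).$$
We use the classical facts that $|P_d'|\le P_d'(1)=d(d+1)/2$ on $[-1,1]$, that $(P_d')^2$ is even, and that $\int_{-1}^1(P_d')^2=d(d+1)$. They give
$$U(1)=1,\qquad|U|\le1\text{ on }[0,1],\qquad\int_0^1U(x)^2\,\frac{dx}x=\frac1{d(d+1)}.$$

Fix $\Delta'\in(\bar\Delta_i,0.22]$. For large real $T$, take the horizon $\lfloor T\rfloor$ and $g(t)=\Delta'U(t/T)$. Since $U$ has degree $d$, the perturbed problem satisfies Assumption 1. By continuity, option $i$ leads in it by a fixed margin on $[(1-\eta)T,T]$, for some fixed $\eta>0$. Therefore (14) gives
$$\Delta'^2\sum_{t\le T}\mathcal P(\varphi_t=i)\,U(t/T)^2\ge\Big(\tfrac27(1-\alpha)-o(1)\Big)\log T.$$
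Integrate against $dT/T$ over $[1,n]$. For each $t$ we have $\int_t^nU(t/T)^2\,dT/T\le1/(d(d+1))$, so
$$\frac{\Delta'^2\,E(T_i(n))}{d(d+1)}\ge\Big(\tfrac17(1-\alpha)-o(1)\Big)\log^2n.$$
Letting $\Delta'\downarrow\bar\Delta_i$ proves the theorem.

For Remark 2, take $d=\lfloor(m-1)/2\rfloor$ and replace $U(x)$ by $\tilde U(x)=U(\sin(\zeta x)/\zeta)$. For small $\zeta=\zeta(m)>0$ we have
$$\tilde U(1)>\tfrac12,\qquad\int_0^1\tilde U(x)^2\,\frac{dx}x\le\frac2{d(d+1)}.$$
The function $\tilde U$ is a bounded trigonometric polynomial with at most $2d+1$ frequencies, counting zero. Take $\Delta'=2\Delta_i$. The perturbed problems are then generated by orthogonal matrices of size $2d+1\le m$. For small $\Delta_i$, their means stay in $[0.18,0.82]$ forever. The same integration proves the claim. ∎

### H. Proof of Theorem 4

We use Grolmusz's theorem [19]. There is $c_0>0$ such that, for all large $d$, there are
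$$S=\big\lceil\exp(c_0\log^2d/\log\log d)\big\rceil$$
vectors $v_1,\dots,v_S\in\{0,1\}^d$ for which $6$ divides $\langle v_a,v_b\rangle$ if and only if $a=b$.

*Step 1: encoding the vectors as times and frequencies.* Put $\Lambda=12\cdot2^d$ and
$$x_b=\sum_{j=0}^{d-1}v_{b,j}\Lambda^j,\qquad\omega_a=\frac16\sum_{j=0}^{d-1}v_{a,j}\Lambda^{-j}.$$
The $x_b$ are distinct modulo $\Lambda^d$. Since $\Lambda/6$ is even, every integer $x\equiv x_b\pmod{\Lambda^d}$ satisfies
$$\omega_ax\equiv\tfrac16\langle v_a,v_b\rangle+\epsilon\pmod2,\qquad0\le\epsilon\le\frac d{6(\Lambda-1)}.$$

Let
$$\psi(y)=\tfrac13(\cos\pi y+\cos3\pi y+\cos5\pi y)=\frac{\sin6\pi y}{6\sin\pi y}.$$
This function has period $2$ and Lipschitz constant at most $3\pi$. It equals $\pm1$ at the integers and vanishes at the other multiples of $1/6$. Hence there are signs $\sigma_a$ such that
$$\big|\sigma_a\psi(\omega_ax)-\mathbb I\{a=b\}\big|\le d2^{-d}\qquad\text{whenever }x\equiv x_b\pmod{\Lambda^d}. \tag{15}$$

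*Step 2: the availability sequence.* Use stages $d=d_0,2d_0,4d_0,\dots$, with $d_0$ large. Stage $d$ occupies $(T,2T]$, where $T=2^{d^3}$. Let $I_b$ be the set of its steps $t=qx$ with $x\equiv x_b\pmod{\Lambda^d}$. Since $\log\Lambda^d=O(d^2)$, we have $|I_b|=T^{1-o(1)}$.

At a multiple of $q$, option 2 is available exactly when the step belongs to some set $I_b$ of some stage. At all other steps it is available.

*Step 3: the alternatives.* In a given stage define
$$g_a(t)=\tfrac14\,\sigma_a\,\mathbb I\{q\mid t\}\,\sin(t/T)\,\psi(\omega_at/q).$$
The three varying factors are sums of $q$, $2$ and $6$ exponentials with unimodular modes. Thus $0.5+g_a\in\mathcal S_{12q+1}\subset\mathcal S_m$, and its values lie in $[1/4,3/4]$.

Since $\sin y>0.84$ on $[1,2]$, inequality (15) gives $g_a\ge0.2$ on $I_a$ for large $d$. Under this alternative, option 2 leads by at least $0.1$ on $I_a$.

The sets $I_a$ are disjoint. So for some $a$, the expected number of selections of option 2 in $I_a$ under the static problem is at most $E(T_2(2T))/S$. On the other sets $I_b$ of this stage, (15) gives $g_a^2\le d^24^{-d}\le1/S$. The earlier stages end by time $2T^{1/8}$, and
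$$\sum_{t\le2T^{1/8}}g_a(t)^2\le\sum_{t\le2T^{1/8}}(t/T)^2=o(1).$$
At every other step up to $2T$, either $g_a$ vanishes or option 2 is unavailable. Consequently
$$\sum_{t\le2T}\mathcal P(\varphi_t=2)\,g_a(t)^2\le\frac{2E(T_2(2T))}S+o(1).$$

By (14), the left side tends to infinity with $d$. Hence $R_{2T}=E(T_2(2T))/10\ge S$ in all late stages. The next stage ends at $2T^8$. For $2T\le n\le2T^8$ we have $R_n\ge S$ and $\log\log n=3\log d+O(1)$. This gives the stated bound for all large $n$. ∎
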